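# The Clique Partitioning Problem: The Strength of Inequalities with Small Right-hand Side

Claude

*Autonomous unpublished manuscript*

The clique partitioning problem asks for a partition of the $n$ vertices of an edge-weighted complete graph that maximizes the total weight inside the parts. Oosten, Rutten, and Spieksma classified the facets of the associated polytope with right-hand side 1 or 2. In this paper, we ask how good a bound can be obtained from small right-hand sides. We consider the relaxation formed by *all* valid inequalities with integer coefficients and right-hand side at most $k$. For $1\le k\le n^{3/2}$, we show that its worst-case integrality gap, over all real weights, is $n/k^{2/3}$ up to absolute constant factors. Thus, right-hand sides of order $n^{3/2}$ are necessary and sufficient for a bounded gap. The lower bound persists when all 2-partition inequalities, all weighted $(s,T)$-inequalities, and the standard semidefinite constraint are added.

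**Keywords:** polyhedral combinatorics; clique partitioning; integrality gap; surplus

## 1. INTRODUCTION

Let $G=(V,E)$ be a complete graph on $n\ge2$ vertices. A partition of $V$ is represented by the vector $x\in\{0,1\}^E$ with $x_{ij}=1$ precisely when $i$ and $j$ lie in the same part. The convex hull $P$ of these vectors is the *clique partitioning polytope*. For weights $w\in\mathbb R^E$, the clique partitioning problem (CPP) is to compute
$$\operatorname{opt}(w)=\max\{w^Tx\mid x\in P\}.$$

For an integer $k\ge1$, define
$$P_k=\{x\in\mathbb R^E\mid a^Tx\le \operatorname{opt}(a)\text{ for all }a\in\mathbb Z^E\text{ with }\operatorname{opt}(a)\le k\}.$$
So, $P_k$ is described by all valid inequalities with integer coefficients and right-hand side at most $k$. These include the bounds $0\le x_{ij}\le1$ and the triangle inequalities. There is no restriction on the size of the support or of the negative coefficients. The *integrality gap* of $P_k$ is
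$$g(n,k)=\sup\left\{\frac{w^Tx}{\operatorname{opt}(w)}\;\middle|\;x\in P_k,\ w\in\mathbb R^E,\ \operatorname{opt}(w)>0\right\}.$$
We determine its order for all $n$ and $k$.

**Theorem 1.1.** There is an absolute constant $c>0$ such that
$$c\,\frac{n}{k^{2/3}}\le g(n,k)\le18\,\frac{n}{k^{2/3}}\qquad\text{for }1\le k\le n^{3/2}.$$
For $k\ge n^{3/2}$, we have $1\le g(n,k)\le1+2n^{3/2}/k$.

In particular, the gap tends to infinity if $k/n^{3/2}\to0$, and it tends to 1 if $k/n^{3/2}\to\infty$.

Section 2 gives the upper bounds, which follow from randomized rounding. The remaining sections concern the lower bound. In Section 3, we count the integer-weighted graphs whose surplus is at most $K$: up to relabeling and isolated vertices, there are $2^{\Theta(K^{4/3})}$ of them. In Section 4, we construct a random fractional solution with $d$ types of vertices. For $n$ much larger than $d$, it is far from $P$, yet any fixed valid inequality cuts off only a fraction $2^{-\Omega(d^2)}$ of the relevant outcomes. Comparing $K^{4/3}$ with $d^2$ explains the exponent $2/3$. Section 5 reduces the general case to surplus $O(k)$, and Section 6 combines these results. We conclude in Section 7.

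### Related Literature

The polyhedral study of the CPP began with Grötschel and Wakabayashi [13]. Further facets were given by Deza et al. [11], Oosten et al. [23], and Irmai et al. [15]; see Andres et al. [1] for an overview. The work closest to ours is Section 4 of [23], which classifies the facets with right-hand side 1 or 2. For right-hand side 1, see also Müller and Schulz [19]. We know of no earlier study of $g(n,k)$ as a function of $k$.

Goemans [12] compared classes of inequalities for the TSP by their worst-case strength. Dey et al. [10] did so for inequalities of bounded support. Bienstock and Zuckerberg [5] and Benchetrit et al. [4] obtained approximation results from inequalities of small pitch or notch, which are relatives of a small right-hand side.

The CPP is NP-hard to approximate within $n^{1-\varepsilon}$ (see [2, 15]), and Braverman and Moitra [7] proved an analogous bound for small extended formulations of the clique problem. Such results do not determine $g(n,k)$. The description of $P_k$ is exponentially large, and separation is NP-hard already for the facets with right-hand side 1 [23].

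The structure of graphs with small MaxCut surplus was studied by Balla et al. [3] and Jin et al. [16]. We need a count rather than a structure theorem. The analytic tools that we borrow are credited where they are used.

### 1.1. Motivation

Oosten et al. [23] singled out small right-hand sides in the hope that such inequalities would be simple enough to separate in a cutting plane algorithm. The number $g(n,k)$ tells what such an algorithm could guarantee if separation were free.

The triangle inequalities alone leave a gap of at least $n/4$ for even $n$. To see this, split $V$ into halves $S$ and $T$. Let $w_{ij}=1$ and $x_{ij}=\frac12$ between the halves, and $w_{ij}=-1$ and $x_{ij}=0$ inside them. Then $w^Tx=n^2/8$ and $\operatorname{opt}(w)=n/2$. This example is repaired by the *2-partition inequality* [13]
$$x(E(S,T))-x(E(S))-x(E(T))\le\min\{|S|,|T|\},\tag{1}$$
which is valid for any disjoint nonempty sets $S$ and $T$. One might therefore expect that right-hand sides of order $n$ give a bounded gap. By Theorem 1.1, they leave a gap of order $n^{1/3}$.

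### 1.2. Notation

The set of edges inside $S$ is $E(S)$, and the set of edges between $S$ and $T$ is $E(S,T)$. For $F\subseteq E$, put $a(F)=\sum_{e\in F}a_e$. The *support* of $a$ is the graph formed by the edges with nonzero coefficient and their end vertices. The vector $a_S$ agrees with $a$ on $E(S)$ and is zero elsewhere. Notice that $\operatorname{opt}(a_S)\le\operatorname{opt}(a)$ and $a(E)\le \operatorname{opt}(a)$.

We write $\mathbf 1$ and $J$ for the all-ones vector and matrix, and $|v|$ for the Euclidean norm. For matrices, $\|X\|$ is the operator norm, $\|X\|_F$ is the Frobenius norm, and $\langle X,Z\rangle=\sum_{i,j}X_{ij}Z_{ij}$. Entrywise products and powers are denoted by $X\circ Z$ and $X^{\circ r}$. All constants in $O(\cdot)$ are absolute. We use three standard facts.

**(F1)** (Schur; see [14, Section 5.5].) We have $\|X\circ Z\|\le\|X\|\,\|Z\|$. If $X\succeq0$, then $\|X\circ Z\|\le(\max_iX_{ii})\|Z\|$.

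**(F2)** (See [25, Section 4.4].) There is a constant $c_0\ge1$ with the following property. If $\Xi$ is a symmetric $m\times m$ matrix with zero diagonal and independent uniform $\pm1$ entries above the diagonal, then $\Pr(\|\Xi\|>c_0(\sqrt m+u))\le4e^{-u^2}$ for all $u>0$.

**(F3)** For $h,\delta>0$, the ball $\{B\in\mathbb R^{N\times N}\mid\|B\|_F^2\le h\}$ has a subset of size $\exp(O(Nh/\delta))$ such that each $B$ in the ball satisfies $\|B-B'\|^2\le\delta$ for some $B'$ in the subset. This is the dual Sudakov inequality [18, Section 3.3], combined with the bound $2\sqrt N$ on the expected norm of a standard Gaussian matrix.

## 2. UPPER BOUNDS

**Lemma 2.1.** If $k\ge n^{3/2}$, then $g(n,k)\le1+2n^{3/2}/k$.

**Proof.** Let $x\in P_k$, and scale $w$ so that $\operatorname{opt}(w)=k-\frac12n^{3/2}$. Round each $w_{ij}$ independently up or down to an integer $a_{ij}$ with mean $w_{ij}$, and put $r=a-w$. By Hoeffding's inequality, each of the events
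$$r(E(S))>\tfrac12|S|\sqrt n\quad(S\subseteq V,\ |S|\ge2),\qquad r^Tx<-\tfrac12n^{3/2}$$
has probability at most $e^{-n}$. There are at most $2^n$ events, so some outcome avoids all of them. Summing over the parts of a partition gives $\operatorname{opt}(r)\le\frac12n^{3/2}$, and hence $\operatorname{opt}(a)\le k$. Therefore,
$$w^Tx\le a^Tx+\tfrac12n^{3/2}\le k+\tfrac12n^{3/2}.$$
Dividing by $\operatorname{opt}(w)\ge k/2$ proves the lemma. ∎

**Theorem 2.2.** If $k\le n^{3/2}$, then $g(n,k)\le18n/k^{2/3}$.

**Proof.** Let $m=\max\{2,\lfloor k^{2/3}\rfloor\}$. Lemma 2.1 and $g(2,k)=1$ give $g(m,k)\le3$. Hence, $w_S^Tx\le3\operatorname{opt}(w_S)$ for all $x\in P_k$ and $|S|=m$. (If $\operatorname{opt}(w_S)=0$, then $w_S\le0$ and this is immediate.)

Choose $\lfloor n/m\rfloor$ disjoint sets of size $m$ uniformly at random. Their values $\operatorname{opt}(w_S)$ sum to at most $\operatorname{opt}(w)$. Every edge lies inside one of the sets with the same probability
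$$p\ge\frac{m-1}{2n}\ge\frac{k^{2/3}}{6n}.$$
Taking expectations yields $p\,w^Tx\le3\operatorname{opt}(w)$. ∎

## 3. COUNTING INEQUALITIES

### 3.1. The Surplus

For $a\in\mathbb R^E$, let $A$ be the corresponding symmetric matrix with zero diagonal. The *surplus* of $a$ is
$$\operatorname{sur}(a)=\max_{\sigma\in\{-1,1\}^V}\sum_{\{i,j\}\in E}a_{ij}\sigma_i\sigma_j=\max_{\sigma\in[-1,1]^V}\tfrac12\sigma^TA\sigma.$$
The two maxima agree by multilinearity. In particular, $0\le\operatorname{sur}(a_S)\le\operatorname{sur}(a)$. The second part of the next lemma is a crude bound of the kind proved by Poljak and Turzík [24].

**Lemma 3.1.** We have $\operatorname{sur}(a)\le2\operatorname{opt}(a)-a(E)$. If $a$ is integral, then its support has at most $3\operatorname{sur}(a)$ vertices.

**Proof.** A sign vector defines a partition with $\sigma_i\sigma_j=2x_{ij}-1$, which gives the first assertion.

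For the second, consider disjoint vertex sets, each inducing a star in the support. Choose signs in each star so that every edge of the star contributes at least 1. Give all other vertices the value 0, and reverse each star independently with probability $\frac12$. Edges between stars contribute zero in expectation. So, $\operatorname{sur}(a)$ is at least the total number of edges in the stars.

Suppose that the support has $N$ vertices and a maximal matching with $\nu$ edges. Then $\nu\le\operatorname{sur}(a)$. The $N-2\nu$ unmatched vertices are pairwise nonadjacent, so attaching each to a matched neighbor produces induced stars. Hence, $N-2\nu\le\operatorname{sur}(a)$ as well. ∎

The next lemma is Krivine's argument [17]. Inequality (2) bounds the trace norm by the surplus, as is done for graphs in [3].

**Lemma 3.2.** If $Z$ is symmetric with zero diagonal and $\|Z\|\le\frac12$, then there is a random sign vector $\sigma$ with $\mathbb E\sigma=0$ and $\mathbb E\sigma\sigma^T=I+Z$. Consequently, for every symmetric matrix $Z$,
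$$|\langle A,Z\rangle|\le8\|Z\|\operatorname{sur}(a).\tag{2}$$

**Proof.** By (F1) and the sine series, the matrix with entries $\sin(\pi Z_{ij}/2)$ has norm at most $\sinh(\pi/4)<1$. Adding $I$ to it gives the covariance matrix of a centered Gaussian vector. Let $\sigma$ consist of the signs of this vector. The signs of two such Gaussians with correlation $t$ have correlation $\frac2\pi\arcsin t$, so $\sigma$ is as required.

For (2), deleting the diagonal of $Z$ at most doubles its norm and does not change $\langle A,Z\rangle$. Apply the first assertion to the resulting matrix, divided by $\pm4\|Z\|$. ∎

It follows from Nemirovski et al. [20] and Charikar and Wirth [9] that $A\preceq D$ for a diagonal matrix $D$ of trace $O(\operatorname{sur}(a)\ln n)$. We cannot afford the factor $\ln n$. The following variant of their truncation argument replaces it by $\ln R$, at the price of an error term with small trace.

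**Lemma 3.3.** For every $R\ge2$, there are a diagonal matrix $D\succeq0$ and a matrix $H\succeq0$ such that
$$A\preceq D+H,\qquad\operatorname{tr}D+R\operatorname{tr}H\le100\operatorname{sur}(a)\ln R.$$

**Proof.** By semidefinite programming duality, it suffices to prove $\langle A,X\rangle\le100\operatorname{sur}(a)\ln R$ whenever $0\preceq X\preceq RI$ and all $X_{ii}\le1$. (The matrix $\frac12I$ is strictly feasible.) Raise the diagonal entries of $X$ to 1. This preserves $\langle A,X\rangle$, and now $\|X\|\le2R$.

Let $\gamma$ be a centered Gaussian vector with covariance $X$. Let $\varphi$ truncate real numbers to $[-u,u]$, where $u^2=2\ln(8R)$. Then
$$\mathbb E(\gamma_i-\varphi(\gamma_i))^2\le\int_0^\infty2t\,e^{-(u+t)^2/2}\,dt\le2e^{-u^2/2}=\frac1{4R}.$$
Thus, the coefficients $\varphi_r$ of $\varphi$ in the orthonormal Hermite basis satisfy $\varphi_0=0$, $\varphi_1\ge\frac12$, and $\sum_{r\ge2}\varphi_r^2\le1/(4R)$. Applying $\varphi$ coordinatewise, we have
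$$\mathbb E\,\varphi(\gamma)\varphi(\gamma)^T=\varphi_1^2X+\sum_{r\ge2}\varphi_r^2X^{\circ r}.$$
By (F1), $\|X^{\circ r}\|\le2R$, so the last sum has norm at most $\frac12$. Since $\varphi(\gamma)\in[-u,u]^V$, inequality (2) gives $\varphi_1^2\langle A,X\rangle\le(2u^2+4)\operatorname{sur}(a)$. Finally, $8u^2+16\le100\ln R$. ∎

### 3.2. The Number of Vectors with Small Surplus

**Theorem 3.4.** There is an absolute constant $C$ such that, for every integer $K\ge1$, at most $\exp(CK^{4/3})$ integer vectors $a$ on the complete graph with vertex set $\{1,\dots,3K\}$ satisfy $\operatorname{sur}(a)\le K$.

**Proof.** Let $F(N)$ be the number of integer vectors on $N$ labeled vertices with surplus at most $K$. For a power of two $N\ge2$, we bound $F(N)$ in terms of $F(N/2)$ by encoding all coefficients incident to half of the vertices. Put
$$\mu=\frac N{K^{2/3}},\quad R=2+\mu^3,\quad h=\frac{100K\ln R}R,\quad\delta=\frac KN,\quad\lambda=\frac{500K\ln R}N.$$
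Fix a set of matrices as in (F3). It has $\exp(O(N^2\ln R/R))$ members.

First, we represent $a$ by inner products. Take $D$ and $H$ from Lemma 3.3. The matrix $B=H^{1/2}$ satisfies $\|B\|_F^2\le h$, so the fixed set contains a matrix $B'$ with $\|B-B'\|^2\le\delta$. With $H'=2B'B'^T$, we have $H\preceq H'+2\delta I$. Therefore,
$$\Gamma=D+2\delta I+H'-A\succeq0,\qquad\operatorname{tr}\Gamma\le100K\ln R+2K+2h\le\tfrac12N\lambda.$$
Choose a set $L$ of exactly $N/2$ vertices with $\Gamma_{ii}\le\lambda$, and raise these diagonal entries to $\lambda$. The new matrix has trace at most $N\lambda$ and is the Gram matrix of vectors $v_1,\dots,v_N$. They satisfy
$$|v_j|^2=\lambda\quad(j\in L),\qquad a_{ij}=H'_{ij}-v_i^Tv_j\quad(i\ne j).\tag{3}$$

Next, we apply the perceptron argument of Novikoff [21]. List the vertices of $L$ first, in their natural order, and then the others. Let $L_i$ be the set of vertices of $L$ preceding $i$. For each $i$, start with $z_i=0$. While some $j\in L_i$ satisfies $|(v_i-z_i)^Tv_j|\ge\frac12$, add $\pm v_j/(2\lambda)$ to $z_i$, using the sign of this inner product. Each step decreases $|v_i-z_i|^2$ by at least $1/(4\lambda)$, so there are at most $4\lambda|v_i|^2$ steps. At termination,
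$$z_i=\frac1{2\lambda}\sum_{j\in L_i}S_{ij}v_j,$$
where $S$ is an integer $N\times N$ matrix with $\sum_{i,j}|S_{ij}|\le T:=\lfloor4N\lambda^2\rfloor$.

We claim that $L$, $B'$, and $S$ determine all coefficients incident to $L$. Process the vertices in the above order. When $i$ is reached, the coefficients inside $L_i$ are known. By (3), so is the Gram matrix of $\{v_j\mid j\in L_i\}$, and hence so is $z_i^Tv_j$ for $j\in L_i$. Then $a_{ij}$ is the unique integer at distance less than $\frac12$ from $H'_{ij}-z_i^Tv_j$. This proves the claim.

The restriction of $a$ to the other $N/2$ vertices has surplus at most $K$. Consequently,
$$\ln F(N)\le\ln F(N/2)+N+O\!\left(\frac{N^2\ln R}R\right)+\ln\binom{2N^2+T}{T}.\tag{4}$$
For positive integers $s,t$ and $\alpha\in\{\frac14,\frac12\}$, the inequality $\ln(1+y)\le y^\beta/\beta$ for $0<\beta\le1$ gives
$$\ln\binom{s+t}t\le s\ln\Bigl(1+\frac ts\Bigr)+t\ln\Bigl(1+\frac st\Bigr)\le6s^\alpha t^{1-\alpha}.$$
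Here, $N^2=\mu^2K^{4/3}$ and $T=O(K^{4/3}\mu^{-1}\ln^2R)$. Use $\alpha=\frac12$ if $\mu\le1$ and $\alpha=\frac14$ otherwise. Then (4) becomes
$$\ln F(N)\le\ln F(N/2)+N+O\bigl(K^{4/3}\min\{\mu^{1/2},\mu^{-1/5}\}\bigr).$$
Sum this over $N=2,4,8,\dots$, up to the first power of two that is at least $3K$. The terms $N$ sum to $O(K)$, and the minima are bounded by two convergent geometric series. Since $F(1)=1$ and $F$ is nondecreasing, the theorem follows. ∎

**Remark.** The exponent $4/3$ is best possible. By Hoeffding's inequality, all but a fraction $(2/e)^m$ of the $\pm1$ vectors on $m=\lfloor K^{2/3}\rfloor$ vertices have surplus at most $m^{3/2}\le K$.

## 4. A RANDOM FRACTIONAL SOLUTION

Let $Q$ be the convex hull of the matrices $ff^T$ with $f\in[0,1]^d$. A map $\tau:V\to\{1,\dots,d\}$ assigns a *type* to each vertex. For a symmetric $d\times d$ matrix $X$, define $X^\tau\in\mathbb R^E$ by $X^\tau_{ij}=X_{\tau(i)\tau(j)}$. Then
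$$X\in Q\quad\text{implies}\quad X^\tau\in P.\tag{5}$$
Indeed, for $X=ff^T$, form one part by including each vertex $i$ independently with probability $f_{\tau(i)}$, and leave the other vertices as singletons.

Let $b\ge3$ be an integer, to be fixed in Lemma 4.3, and put
$$q=b^3,\qquad\eta=\frac1{16b^8},\qquad M=(q+5)^2+264.$$
Let $\mathcal Y$ be the convex set of symmetric $d\times d$ matrices $Y$ with zero diagonal, $\|Y\|\le1$, and all $|Y_{st}|\le d^{-1/2}$. We study the matrices
$$X(Y)=75J+(q+55)I+b^2Y.$$

### 4.1. One Inequality at a Time

The proof of the following lemma uses complex Riesz products to replace linear forms by bounded functions, as in Blei's treatment of Grothendieck's inequality [6].

**Lemma 4.1.** If $Y\in\mathcal Y$ and $\|Y\|_F^2\le\eta d$, then $X(Y)\in MQ$.

**Proof.** Call an index *heavy* if its row of $Y$ has squared norm greater than $\sqrt\eta$, and *light* otherwise. There are at most $\sqrt\eta\,d$ heavy indices. Define
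$$W_{st}=\begin{cases}Y_{st}&\text{if $s$ is light and $t$ is heavy},\\0&\text{if $s$ is heavy and $t$ is light},\\Y_{st}/2&\text{otherwise.}\end{cases}$$
Then $W+W^T=Y$ and $\|W\|\le2$. Every row of $W$ has squared norm at most $\sqrt\eta$; for a heavy row, this follows from $Y_{st}^2\le1/d$.

Put $U=W/b$ and $B=U(I-\frac12U^T)$. Since $\|U\|\le2/b\le\frac23$, we have $\|B\|\le1$, and every row of $B$ has squared norm at most $\frac{16}9\sqrt\eta/b^2\le q^{-2}$. In the expansion of $(I+B)(I+B)^T$, the terms of degree two in $U$ cancel. Hence,
$$\bigl\|q(I+B)(I+B)^T-qI-b^2Y\bigr\|\le q\bigl(\|U\|^3+\tfrac14\|U\|^4\bigr)\le10.\tag{6}$$

Let $z_1,\dots,z_d$ be independent, each equal to $q$ with probability $1/(q+1)$ and to $-1$ otherwise. They have mean 0 and variance $q$. With $\mathrm i$ the imaginary unit, define
$$f_s=3+z_s+\operatorname{Im}\prod_{t=1}^d(1+\mathrm iB_{st}z_t).$$
The product has modulus at most $\exp(\frac12q^2\sum_tB_{st}^2)\le e^{1/2}<2$. Thus, $0\le f_s\le q+5$, and $\mathbb Eff^T\in(q+5)^2Q$.

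Expanding the products, and using the orthogonality of distinct multilinear monomials in $z$, we obtain
$$\mathbb Eff^T=9J+q(I+B)(I+B)^T+\sum_{r=3,5,\dots}Z_r,\qquad Z_r=q^r\sum_{|S|=r}\beta_S\beta_S^T,$$
where $\beta_S$ is the entrywise product of the columns of $B$ indexed by $S$. The corresponding sum over all ordered $r$-tuples of columns equals $(qBB^T)^{\circ r}$, so $0\preceq r!\,Z_r\preceq(qBB^T)^{\circ r}$. The matrix $qBB^T$ has norm at most $q$ and diagonal entries at most $1/q$. By (F1), $\|Z_r\|\le q^{2-r}/r!$, and these bounds sum to less than 1. Together with (6), this gives
$$9J+qI+b^2Y-Z\in(q+5)^2Q\tag{7}$$
for some symmetric $Z$ with $\|Z\|\le11$.

It remains to cancel $Z$. Let $Z'$ and $Z''$ be its off-diagonal and diagonal parts, so that $\|Z'\|\le22$. If $\sigma\in[-1,1]^d$ is random with mean zero, then the vector $(\mathbf 1+\sigma)/2$ shows that $J+\mathbb E\sigma\sigma^T\in4Q$. Apply this first to the vector given by Lemma 3.2 for $Z'/44$. Apply it next to the vector with independent coordinates $\pm\sqrt{(11+Z_{ss})/22}$. We find
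$$44J+44I+Z'\in176Q,\qquad22J+11I+Z''\in88Q.$$
Since $Q$ is convex, adding these two relations to (7) proves the lemma. ∎

From now on, $Y=\Xi/(2c_0\sqrt d)$, where $\Xi$ is a random $d\times d$ sign matrix as in (F2). Then $Y\in\mathcal Y$ with probability at least $1-4e^{-d}$.

**Lemma 4.2.** For each fixed $a\in\mathbb R^E$ and each fixed $\tau$,
$$\Pr\bigl(Y\in\mathcal Y\text{ and }a^TX(Y)^\tau>M\operatorname{opt}(a)\bigr)\le e^{-\eta d^2}.$$

**Proof.** Let $\mathcal E$ be this event, and suppose that its probability $p$ exceeds $e^{-\eta d^2}$. Put $\bar Y=\mathbb E[Y\mid\mathcal E]$ and $\theta_{st}=\mathbb E[\Xi_{st}\mid\mathcal E]$. We use the level-one inequality (see [22]), which is derived as follows. With sums over $s<t$, Jensen's inequality gives
$$\exp\Bigl(\sum\theta_{st}^2\Bigr)\le\mathbb E\Bigl[\exp\Bigl(\sum\theta_{st}\Xi_{st}\Bigr)\Bigm|\mathcal E\Bigr]\le\frac1p\exp\Bigl(\frac12\sum\theta_{st}^2\Bigr).$$
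Hence, $\sum\theta_{st}^2\le2\ln(1/p)$, and so $\|\bar Y\|_F^2\le\ln(1/p)/d\le\eta d$.

By convexity, $\bar Y\in\mathcal Y$. Lemma 4.1 and (5) now give $a^TX(\bar Y)^\tau\le M\operatorname{opt}(a)$. But $X(Y)$ is affine in $Y$, so averaging over $\mathcal E$ gives the opposite strict inequality, a contradiction. ∎

### 4.2. Weights That Depend on the Solution

If the weights may depend on $Y$, the situation is very different.

**Lemma 4.3.** There are absolute constants $b$ and $d_0\ge b^4$ such that the following holds for every multiple $d\ge d_0$ of $q$. With probability at least $\frac12$, we have $Y\in\mathcal Y$ and there is a symmetric matrix $\Omega$ satisfying

(i) $f^T\Omega f\le0$ for all $f\ge0$,

(ii) $-4\le\Omega_{ss}\le0$ for all $s$, and

(iii) $\langle\Omega,X(Y)+J\rangle\ge d$.

**Proof.** Put $m=d/q$ and $\rho=2\sqrt{(\ln q)/q}\le1$. There are at most $q^{3m}$ principal submatrices of order $2m$. Apply (F2) to each of them with $u=2\sqrt{m\ln q}$. With probability at least $1-4e^{-d}-4q^{-m}$, we have $Y\in\mathcal Y$ and all these submatrices of $Y$ have norm at most $\rho$. This probability is at least $\frac12$ for large $d$. For such a $Y$, define
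$$\Omega=Y-2\rho\,(I+J/m).$$
Property (ii) is immediate.

For (i), we use a block decomposition familiar from compressed sensing [8]. Sort the coordinates of $f\ge0$ in decreasing order, and write $f=f^1+\dots+f^q$, where $f^j$ contains the $j$th block of $m$ coordinates. Then $|f^{j+1}|\le\mathbf 1^Tf^j/\sqrt m$, and therefore
$$f^TYf\le\rho\Bigl(\sum_j|f^j|\Bigr)^2\le\rho\Bigl(|f|+\frac{\mathbf 1^Tf}{\sqrt m}\Bigr)^2\le2\rho\,f^T(I+J/m)f.$$

For (iii), let $X'=X(Y)+J$. We have $\langle Y,J\rangle\ge-d$, $\|Y\|_F^2\ge d/(8c_0^2)$, and $\operatorname{tr}X'=(q+131)d$. For large $d$, also $\langle J,X'\rangle\le77d^2$. It follows that
$$\langle\Omega,X'\rangle\ge d\Bigl(\frac{b^2}{8c_0^2}-76-2\rho(78q+131)\Bigr).$$
Since $\rho q=O(b^{3/2}\sqrt{\ln b})$, the expression in parentheses is at least 1 for large $b$. Fix such a $b$, and then choose $d_0$. ∎

With this choice, $b$, $q$, $\eta$, and $M$ are absolute constants.

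## 5. INEQUALITIES WITH A LARGE NEGATIVE PART

A small right-hand side does not imply a small surplus. For instance, every graph with stability number 2 gives a stable set inequality with right-hand side 2 [23]. There are $2^{\Omega(n^2)}$ such inequalities, far too many for a union bound. The next lemma shows that it suffices to check the inequalities whose coefficients have sum at least $-O(k)$.

**Lemma 5.1.** Let $y\in[0,M]^E$ satisfy
$$a^Ty\le Mk\quad\text{for all }a\in\mathbb Z^E\text{ with }\operatorname{opt}(a)\le k\text{ and }a(E)\ge-10M^2k.\tag{8}$$
Then $(y+\mathbf 1)/(2M+2)\in P_k$.

**Proof.** We first show that
$$a^T(y+\mathbf 1)\le(M+1)k\quad\text{for all }a\in\mathbb Z^E\text{ with }\operatorname{opt}(a)\le k.\tag{9}$$
If $a(E)\ge-10M^2k$, this follows from (8) and $a(E)\le k$. So, if (9) fails for $a$, there is an inclusionwise minimal set $S\subseteq V$ such that
$$a_S^T(y+\mathbf 1)\ge0\qquad\text{and}\qquad a_S(E)<-10M^2k.$$

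Since $\sum_{i\in S}a_{S\setminus\{i\}}=(|S|-2)a_S$, there is an $i\in S$ for which $a'=a_{S\setminus\{i\}}$ satisfies $a'^T(y+\mathbf 1)\ge0$. By the minimality of $S$, condition (8) applies to $a'$. Thus, $-a'(E)\le a'^Ty\le Mk$. By Lemma 3.1, the vertex set $V'$ of the support of $a'$ has size at most $3(M+2)k$.

Choose a convex combination $\bar a$ of $a'$ and $a_S$ with $\bar a(E)=-5M^2k$. It satisfies $\operatorname{opt}(\bar a)\le k$ and $\bar a^Ty\ge5M^2k$. Only its coefficients at $i$ can be fractional.

Call an edge $\{i,j\}$ of the support of $a_S$ *pendant* if $j\notin V'$. Such an edge is the only edge of that support at $j$. At most $k$ pendant edges have a positive coefficient, because their end vertices can be put together in one part. Obtain $\hat a\in\mathbb Z^E$ from $\bar a$ by rounding the negative pendant coefficients up and all other coefficients down. At most $|V'|+k\le4Mk$ coefficients decrease, each by less than 1. Hence,
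$$\hat a(E)\ge-5M^2k-4Mk\ge-10M^2k,\qquad\hat a^Ty\ge5M^2k-4M^2k>Mk.$$

Moreover, $\operatorname{opt}(\hat a)\le k$. Indeed, given a partition, make the end $j$ of each negative pendant edge a singleton. This does not decrease the $\hat a$-weight, and on the resulting partition the $\hat a$-weight is at most the $\bar a$-weight. So, $\hat a$ contradicts (8), and (9) is proved.

Finally, let $a$ be integral with $1\le\operatorname{opt}(a)\le k$. Apply (9) to $ra$, where $r=\lfloor k/\operatorname{opt}(a)\rfloor\ge k/(2\operatorname{opt}(a))$. This gives $a^T(y+\mathbf 1)\le(2M+2)\operatorname{opt}(a)$. If $\operatorname{opt}(a)=0$, then $a\le0$, and the same inequality holds. ∎

## 6. THE LOWER BOUND

Together with Section 2, the following theorem proves Theorem 1.1.

**Theorem 6.1.** There is an absolute constant $c>0$ such that $g(n,k)\ge cn/k^{2/3}$ for all $n\ge2$ and $k\ge1$.

**Proof.** Put $K=(10M^2+2)k$. Let $d$ be the smallest multiple of $q$ with $d\ge\kappa K^{2/3}$, where $\kappa\ge d_0$ is a large absolute constant. Thus, $d=O(k^{2/3})$. If $n<d$, then $g(n,k)\ge1>n/d$. So, assume that $n\ge d$.

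First, we choose $Y$. Consider all pairs $(a,\tau)$ on the vertex set $\{1,\dots,3K\}$, where $a$ is integral with $\operatorname{sur}(a)\le K$ and $\tau$ assigns types. By Theorem 3.4 and $\ln d\le\sqrt d$, their number is at most
$$\exp\bigl(CK^{4/3}+3K\ln d\bigr)\le\exp\bigl((C\kappa^{-2}+3\kappa^{-3/2})d^2\bigr)<\tfrac12e^{\eta d^2},$$
provided that $\kappa$ is large enough. By Lemma 4.2 and a union bound, there is a matrix $Y$ that has the properties of Lemma 4.3 and satisfies
$$a^TX(Y)^\tau\le M\operatorname{opt}(a)\tag{10}$$
for all these pairs. Fix this $Y$ and the corresponding matrix $\Omega$.

Next, we construct a point of $P_k$. Let $r=\lfloor n/d\rfloor$, and choose a set $V_0\subseteq V$ of $rd$ vertices. Let $\tau$ assign each type to exactly $r$ vertices of $V_0$, and give the other vertices arbitrary types. Put $y=X(Y)^\tau$. Since $d\ge b^4$, we have $y\in[0,M]^E$.

By Lemma 3.1, every vector $a$ occurring in (8) has surplus at most $K$, and its support has at most $3K$ vertices. Up to relabeling and isolated vertices, $(a,\tau)$ is therefore one of the pairs above. So, (10) implies (8), and Lemma 5.1 gives
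$$x=\frac{y+\mathbf 1}{2M+2}\in P_k.\tag{11}$$

Finally, let $w_{ij}=\Omega_{\tau(i)\tau(j)}$ on $E(V_0)$ and $w_{ij}=0$ elsewhere. If $S\subseteq V_0$ contains $f_s$ vertices of type $s$, then (i) and (ii) of Lemma 4.3 yield
$$2w(E(S))=f^T\Omega f-\sum_sf_s\Omega_{ss}\le4|S|.$$
Hence, $\operatorname{opt}(w)\le2rd$. On the other hand, with $X'=X(Y)+J$, properties (ii) and (iii) yield
$$2w^T(y+\mathbf 1)=r^2\langle\Omega,X'\rangle-r\sum_s\Omega_{ss}X'_{ss}\ge r^2d.$$
In particular, $w$ has a positive entry, so $\operatorname{opt}(w)>0$. We conclude that
$$g(n,k)\ge\frac{w^Tx}{\operatorname{opt}(w)}\ge\frac r{8(M+1)}\ge\frac n{16(M+1)d}.\qquad∎$$

The same point survives some well-known constraints that do not belong to the description of $P_k$. The *weighted $(s,T)$-inequalities* (see [23]) are
$$\ell\,x(E(\{s\},T))-x(E(T))\le\binom{\ell+1}2,\tag{12}$$
where $s\notin T$ and $\ell\ge1$ is an integer. The *standard semidefinite constraint* requires the matrix with unit diagonal and off-diagonal entries $x_{ij}$ to be positive semidefinite.

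**Corollary 6.2.** The bound of Theorem 6.1 remains true if the standard semidefinite constraint and all inequalities (1) and (12), with arbitrary right-hand sides, are added to $P_k$.

**Proof.** We show that the point (11) satisfies these constraints. Let $\hat X$ be the $n\times n$ matrix with entries $X'_{\tau(i)\tau(j)}/(2M+2)$. Its off-diagonal entries are the $x_{ij}$, and its diagonal entries equal $\delta=(q+131)/(2M+2)\le\frac12$. Since $(q+55)I+b^2Y\succeq0$, we have $\hat X\succeq pJ$, where $p=76/(2M+2)$. Raising the diagonal to 1 gives the semidefinite constraint.

Both (1) and (12) have the form $-\sum_{\{i,j\}\in E}v_iv_jx_{ij}\le a_0$, with $a_0\ge1$ and $|v|^2=2a_0-\mathbf 1^Tv$. In terms of incidence vectors, take $v=\chi^S-\chi^T$ with $|S|\le|T|$, and $v=\ell\chi^{\{s\}}-\chi^T$, respectively. Writing $t=-\mathbf 1^Tv$, the left-hand side equals
$$\tfrac12\bigl(\delta|v|^2-v^T\hat Xv\bigr)\le\delta a_0+\tfrac12(\delta t-pt^2)\le\delta a_0+\frac{\delta^2}{8p}.$$
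Since $q+131\le5(q+5)$ and $M\ge(q+5)^2$, we have $\delta^2/(8p)\le\frac12$. So, the left-hand side is at most $a_0$. ∎

## 7. CONCLUSIONS

We determined, up to absolute constants, the worst-case strength of the valid integer inequalities for the clique partitioning polytope with right-hand side at most $k$. The gap has order $\max\{1,n/k^{2/3}\}$. The proof of Theorem 2.2 uses only supports with $O(k^{2/3})$ vertices, so allowing larger supports improves the worst-case guarantee by no more than a constant factor. The constant in our lower bound is very small, and the result makes no prediction for instances of practical size.

The lower bound also applies to the weaker relaxation that uses only the *facet-defining* integer inequalities with right-hand side at most $k$. The inequalities in Section 2 need not define facets, however. Whether facets alone attain the gap $O(n/k^{2/3})$ for $k\le n^{3/2}$ is left open.

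## REFERENCES

[1] B. Andres, S. Di Gregorio, J. Irmai, and J.-H. Lange, A polyhedral study of lifted multicuts, Discrete Optim 47 (2023), 100757.

[2] Y. Bachrach, P. Kohli, V. Kolmogorov, and M. Zadimoghaddam, Optimal coalition structure generation in cooperative graph games, Proc 27th AAAI Conf, 2013.

[3] I. Balla, L. Hambardzumyan, and I. Tomon, Factorization norms and an inverse theorem for MaxCut, arXiv:2506.23989, 2025.

[4] Y. Benchetrit, S. Fiorini, T. Huynh, and S. Weltge, Characterizing polytopes contained in the 0/1-cube with bounded Chvátal–Gomory rank, arXiv:1611.06593, 2016.

[5] D. Bienstock and M. Zuckerberg, Approximate fixed-rank closures of covering problems, Math Program 105 (2006), 9–27.

[6] R. Blei, The Grothendieck inequality revisited, Mem Amer Math Soc 232 (2014).

[7] M. Braverman and A. Moitra, An information complexity approach to extended formulations, Proc 45th STOC, 2013, pp. 161–170.

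[8] E.J. Candès, J.K. Romberg, and T. Tao, Stable signal recovery from incomplete and inaccurate measurements, Comm Pure Appl Math 59 (2006), 1207–1223.

[9] M. Charikar and A. Wirth, Maximizing quadratic programs: Extending Grothendieck's inequality, Proc 45th FOCS, 2004, pp. 54–60.

[10] S.S. Dey, M. Molinaro, and Q. Wang, How good are sparse cutting-planes?, arXiv:1405.1789, 2014.

[11] M. Deza, M. Grötschel, and M. Laurent, Clique-web facets for multicut polytopes, Math Oper Res 17 (1992), 981–1000.

[12] M.X. Goemans, Worst-case comparison of valid inequalities for the TSP, Math Program 69 (1995), 335–349.

[13] M. Grötschel and Y. Wakabayashi, Facets of the clique partitioning polytope, Math Program 47 (1990), 367–387.

[14] R.A. Horn and C.R. Johnson, Topics in matrix analysis, Cambridge University Press, Cambridge, 1991.

[15] J. Irmai, L.F. Naumann, and B. Andres, Chorded cycle facets of the clique partitioning polytope, arXiv:2411.03407, 2024.

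[16] Z. Jin, A. Milojević, I. Tomon, and S. Zhang, From small eigenvalues to large cuts, and Chowla's cosine problem, arXiv:2509.03490, 2025.

[17] J.-L. Krivine, Sur la constante de Grothendieck, C R Acad Sci Paris Sér A 284 (1977), 445–446.

[18] M. Ledoux and M. Talagrand, Probability in Banach spaces, Springer-Verlag, Berlin, 1991.

[19] R. Müller and A.S. Schulz, Transitive packing, Proc 5th IPCO Conf, Lecture Notes in Computer Science 1084, Springer-Verlag, Berlin, 1996, pp. 430–444.

[20] A. Nemirovski, C. Roos, and T. Terlaky, On maximization of quadratic form over intersection of ellipsoids with common center, Math Program 86 (1999), 463–473.

[21] A.B.J. Novikoff, On convergence proofs on perceptrons, Proc Symp on the Mathematical Theory of Automata, 1962, pp. 615–622.

[22] R. O'Donnell, Analysis of Boolean functions, Cambridge University Press, Cambridge, 2014.

[23] M. Oosten, J.H.G.C. Rutten, and F.C.R. Spieksma, The clique partitioning problem: Facets and patching facets, Networks 38 (2001), 209–226.

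[24] S. Poljak and D. Turzík, A polynomial time heuristic for certain subgraph optimization problems with guaranteed worst case bound, Discrete Math 58 (1986), 99–104.

[25] R. Vershynin, High-dimensional probability, Cambridge University Press, Cambridge, 2018.
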